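# Comparative Patience in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call Alice strategically more patient than Bob if players who all weigh dates as she does can attain every normalized perfect public equilibrium payoff available to players who all weigh dates as he does. We require this in every finite stage game with public monitoring and public randomization, for any number of players. For arbitrary positive summable weights, we show that the relation holds if and only if Bob's weights are a garbling of Alice's. With a random horizon, raising the discount factor weakly enlarges the equilibrium payoff set in every game and from every date if and only if the termination hazard never rises. If Bob's weights decrease, it suffices that Alice's periods weigh at most a third of his at matching quantiles, and the constant is sharp. For finite weights that need not be monotone, deciding the relation is NP-hard. In convex self-enforcing relationships, the analogous relation reduces to a comparison of prize streams.

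## 1. Introduction

Patience is what makes a long-run relationship work. A player keeps a promise today because she cares about tomorrow, so players who care more about tomorrow should be able to keep more promises. Under exponential discounting and public randomization this is a theorem: the set of equilibrium payoffs grows with the discount factor (Abreu, Pearce and Stacchetti (1990)). But the weights on dates need not be exponential. A relationship may have a finite or uncertain life, and meetings may be irregularly spaced. Which changes in the weights then count as greater patience?

The natural candidates come from single-agent theory. Let Alice weigh dates by $\alpha$ and Bob by $\beta$. Quah and Strulovici (2013) rank Alice higher if $\alpha_t/\beta_t$ is increasing. Whitmeyer (2024) ranks her higher if every delay costs her proportionally less. For decreasing weights, he shows that this amounts to
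$$\frac{\beta_t-\beta_{t+1}}{\beta_1}\ge\frac{\alpha_t-\alpha_{t+1}}{\alpha_1}\quad\text{for all }t.$$

Neither criterion answers our question. With an infinite horizon and summable weights, both sides of the display sum to one, so it ranks only proportional sequences. (Whitmeyer observes this for exponential discounters.) The Quah–Strulovici condition, as we will see, is neither necessary nor sufficient for the equilibrium payoff set to grow.

We therefore turn the conclusion of Abreu, Pearce and Stacchetti into a definition. Alice is *strategically more patient* than Bob if replacing his weights with hers, for all players, never destroys a normalized equilibrium payoff. The comparison ranges over finite stage games with public monitoring, public randomization and any number of players.

Our main result, Theorem 3.3, says that this holds exactly when $\beta$ is a *garbling* of $\alpha$. That is, Alice's dates can be randomly labeled with Bob's dates so that two conditions hold. At the outset, label $s$ carries expected weight $\beta_s$. After every history of labels, the expected weights that remain are more patient than $\beta$ in the sense of Quah and Strulovici. Thus the single-agent order governs repeated games too, provided it is imposed after relabeling and at every history.

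The theorem has three main consequences.

- **Monotonicity.** With a random horizon, equilibrium payoffs are monotone in the discount factor, in every game and from every date, if and only if the termination hazard never rises (Theorem 3.6). With a Poisson horizon, monotonicity fails at every discount factor.
- **A sharp test.** If Bob's weights decrease, it suffices that each of Alice's periods weigh at most a third of Bob's period at the same quantile. No larger fraction works (Theorem 3.7).
- **Complexity.** Deciding the relation is NP-hard for finite sequences that need not be monotone (Theorem 3.8). Unless P = NP, no efficiently checkable formula can replace garbling in general.

We also characterize the analogous relation for convex self-enforcing relationships, in which arrangements can be blended within a period (Theorem 4.1). There Alice ranks above Bob if and only if she values every bounded prize stream no more than he could by skipping entries.

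Comparisons of impatience for a single agent also appear in Horowitz (1992) and Benoît and Ok (2007). Bernheim and Dasgupta (1995), Dal Bó (2007) and Barlo and Ürgün (2011) study repeated games with declining or random discount factors. Chade, Prokopovych and Smith (2008) and Obara and Park (2017) study time-inconsistent players. Our weights are attached to calendar dates, so our players are time consistent. Public randomization matters: without it, monotonicity fails even for exponential weights (Yamamoto (2010)).

Two earlier ideas lie nearest to ours. One is the monotonicity argument of Abreu, Pearce and Stacchetti. We use their recursive method, and Lemma 2.3 recasts their argument as a garbling. General garblings combine it with the interleaving of several copies of a game, a device of Ellison (1994). We show that these constructions together account for every valid comparison.

The other is Blackwell's (1953) comparison of experiments, from which we take the form of the question. Kandori (1992) applies Blackwell's order to monitoring in repeated games. Renou and Venel (2024) and Whitmeyer and Williams (2024) compare information in discounted decision problems. Those papers vary what agents observe, whereas we vary how they weigh time.

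## 2. Garbling of Sequences

A *discount sequence* is a finite or infinite sequence of strictly positive numbers that sums to one. Alice's is $\alpha$, with horizon $T$, and Bob's is $\beta$, with horizon $N$. Entries past the horizon are zero. The words increasing and decreasing are meant weakly, and weights need not decrease unless we say so. Define the tails and *hazards*
$$A_t=\sum_{r\ge t}\alpha_r,\qquad B_s=\sum_{r\ge s}\beta_r,\qquad h_t=\frac{\alpha_t}{A_t},\qquad k_s=\frac{\beta_s}{B_s}.$$
An infinite exponential sequence with discount factor $\delta$ has constant hazard $1-\delta$.

**Definition 2.1.** $\beta$ is a *garbling* of $\alpha$ if there is a random sequence $(S_t)_{t\le T}$ of Bob's dates, called labels, such that:

- **(G1)** $\sum_t\alpha_t\,\mathbb P(S_t=s)=\beta_s$ for every $s\le N$.
- **(G2)** For every $t$, almost surely, the following is increasing in $s$:
$$R_t(s):=\frac1{\beta_s}\,\mathbb E\Big[\sum_{r\ge t}\alpha_r\mathbf 1\{S_r=s\}\ \Big|\ S_1,\dots,S_t\Big].$$

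Given a garbling, set $R_t(0)=0$ and
$$o_t(s)=R_t(s)-R_t(s-1)\ge0,\qquad \theta_t=\alpha_t/\beta_{S_t}.$$
Think of Alice as running fractional copies of Bob's calendar, with a quantity $o_t(s)$ waiting at his date $s$. In period $t$ she advances a quantity $\theta_t$ by one date, and then takes a fair lottery over her position. The next lemma makes this precise. Let $e_s$ be the $s$-th unit vector. For finite horizons put $e_{N+1}=0$ and $o_{T+1}=0$.

**Lemma 2.2.** *In any garbling, almost surely, for every $t\le T$:*

1. *$o_1=e_1$ and $\sum_s o_t(s)B_s=A_t$;*
2. *$\mathbb E[o_{t+1}\mid S_1,\dots,S_t]=o_t-\theta_te_{S_t}+\theta_te_{S_t+1}$;*
3. *$\theta_t\le o_t(S_t)$ and $h_t\le k_{S_t}$;*
4. *$S_t\le t$, and $o_t(s)=0$ for $s>t$.*

*Proof.* Exchanging sums gives $\sum_so_t(s)B_s=\sum_s\beta_sR_t(s)=A_t$. By (G1), $\mathbb ER_1(s)=1$ for all $s$. So for $s\ge2$ the nonnegative variable $o_1(s)$ has mean zero, and (1) follows.

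For (2), take differences in $s$ in the identity $R_t=\theta_te_{S_t}+\mathbb E[R_{t+1}\mid S_1,\dots,S_t]$.

The left side of (2) is nonnegative, so $\theta_t\le o_t(S_t)$. Then (1) gives $\theta_tB_{S_t}\le A_t$, which is $h_t\le k_{S_t}$.

Finally, suppose $o_t$ vanishes above $t$. Then $S_t\le t$ by (3), and $o_{t+1}$ vanishes above $t+1$ by (2) and nonnegativity. Induction gives (4). ∎

The simplest garblings keep all copies at one date. Proofs not given in the text are in Appendix A.

**Lemma 2.3.** *If $T=\infty$ and $h_t\le k_s$ whenever $s\le\min\{t,N\}$, then $\beta$ is a garbling of $\alpha$.*

Section 4 uses a weaker relation.

**Definition 2.4.** $\alpha$ is a *slowdown* of $\beta$ if there are random positive integers $\tau_1<\tau_2<\cdots$, one for each of Bob's dates, with $\alpha_t=\sum_s\beta_s\,\mathbb P(\tau_s=t)$ for all $t\in\mathbb N$.

**Lemma 2.5.** *$\alpha$ is a slowdown of $\beta$ if and only if there are numbers $F_t(s)\ge0$, for $t\in\mathbb N$ and $s\le N$, that decrease in $t$ and satisfy*
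$$F_1(s)=1,\qquad \sum_s\beta_sF_t(s)=A_t,\qquad F_{t+1}(s+1)\ge F_t(s)\ \text{ for }s<N.\tag{1}$$
*If $\beta$ is a garbling of $\alpha$, then $\alpha$ is a slowdown of $\beta$.*

## 3. Strategic Patience

A *stage game* $G$ has finitely many players, actions and public signals. Action profile $a$ yields the expected payoff vector $u(a)$ and generates signal $y$ with probability $\pi(y\mid a)$. Perfect monitoring is a special case. Each period of the repeated game opens with an independent public draw, uniform on $[0,1]$. Mixed actions are allowed.

Let $\mathcal E(G,\alpha)$ be the set of perfect public equilibrium payoffs when play is evaluated by $\mathbb E\sum_t\alpha_tu(a_t)$. Let $\mathcal E_t(G,\alpha)$ be the same set for the game that starts at date $t$, with weights $(\alpha_r/A_t)_{r\ge t}$.

**Definition 3.1.** Alice is *strategically more patient* than Bob, written $\alpha\succeq\beta$, if $\mathcal E(G,\beta)\subseteq\mathcal E(G,\alpha)$ for every stage game $G$.

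One family of games will be decisive. For an integer $n\le N$, let
$$\beta^n=(\beta_1,\dots,\beta_{n-1},B_n).$$
For $n\ge2$, the *favor game* $G_n$ has perfect monitoring and players $0,\dots,n-1$. Each player either vetoes or names a number in $\{1,\dots,n\}$. If all name the same $s$, player $0$ receives $1$ and player $i\ge1$ receives
$$\frac{\mathbf 1\{s=i+1\}}{\beta^n_{i+1}}-\frac{\mathbf 1\{s=i\}}{\beta^n_i}.$$
Otherwise everyone receives zero. Thus player $i$ does a favor at $i$ and is repaid at $i+1$. Write $v^*=(1,0,\dots,0)$.

**Lemma 3.2.** *$v^*\in\mathcal E(G_n,\beta)$. If $v^*\in\mathcal E(G_n,\alpha)$, then $\beta^n$ is a garbling of $\alpha$.*

*Proof.* Under $\beta$, let everyone name $\min\{s,n\}$ at date $s$, and veto forever after any deviation. The payoff is $v^*$, and all continuation payoffs are nonnegative. A deviator obtains zero, and unanimous vetoing is a stage equilibrium. So this is an equilibrium.

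Now take an equilibrium under $\alpha$ with payoff $v^*$. Since player $0$ obtains $1$, the players almost surely agree on some $S_t$ in every period. They mix independently, so $S_t$ is almost surely determined by the public history, including the current draw.

Each player can secure zero by vetoing. Her continuation payoff is therefore nonnegative given the public history, and hence also given $S_1,\dots,S_t$. For player $i\ge1$ this says $R_t(i+1)\ge R_t(i)$, with $R$ computed for $\beta^n$. This is (G2).

The same players have zero payoffs at the outset, so $\mathbb ER_1(s)$ does not depend on $s$. Since $\sum_s\beta^n_s\,\mathbb ER_1(s)=1$, (G1) follows. ∎

We can now state the characterization.

**Theorem 3.3.** *For any discount sequences $\alpha$ and $\beta$, the following are equivalent.*

1. *Alice is strategically more patient than Bob.*
2. *$v^*\in\mathcal E(G_n,\alpha)$ for every integer $n$ with $2\le n\le N$.*
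3. *$\beta$ is a garbling of $\alpha$.*

To see why a garbling suffices, attach one of Bob's continuation equilibria to each fractional copy of his calendar. When Alice's players advance a quantity $\theta_t$, they play its prescribed action and let the signal affect the promise on that quantity alone. Their temptations and their rewards are then both $\theta_t$ times those of Bob's players.

**Corollary 3.4.** *If $\alpha\succeq\beta$, then $\sum_{t\le p}\alpha_t\le\sum_{s\le p}\beta_s$ for all $p$. Hence $\succeq$ is a partial order. If also $T=N<\infty$, then $\alpha=\beta$.*

*Proof.* The inequality follows from $S_t\le t$ and (G1), and it gives antisymmetry. Reflexivity and transitivity are immediate.

If $S_t=s<N$ has positive probability, (G2) gives $R_t(s+1)>0$ on that event, so label $s+1$ occurs at a later date with positive probability. With finite horizons, iterating gives $N-s\le T-t$. When $T=N$, this forces $S_t=t$. ∎

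The inequality says that $\beta$ dominates $\alpha$ in the sense that Whitmeyer (2024) uses for prize sequences. Antisymmetry says that the equilibrium payoff sets, taken over all games, identify the discount sequence.

**Corollary 3.5.**

1. *If $\alpha$ or $\beta$ is an infinite exponential sequence, then $\alpha\succeq\beta$ if and only if $\sup_th_t\le\inf_sk_s$.*
2. *Let $T=N=\infty$ and let Bob's hazard be decreasing. Then $\mathcal E_t(G,\beta)\subseteq\mathcal E_t(G,\alpha)$ for all $G$ and $t$ if and only if $h_t\le k_t$ for all $t$.*

*Proof.* $(\Leftarrow)$ In both cases $T=\infty$ and Lemma 2.3 applies. In (2), apply it to each pair of tails.

$(\Rightarrow)$ For (1), use $h_t\le k_{S_t}$ and the fact that every label occurs with positive probability. For (2), apply this inequality to the first date of each pair of tails, whose label is $1$. ∎

For example, let $k_s=1/2$ for all $s$, and let $h_1=1/2$ and $h_t=1/10$ afterward. Then $\alpha\succeq\beta$, although $\alpha_2/\beta_2<\alpha_1/\beta_1$. So the Quah–Strulovici condition is not necessary.

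To see that it is not sufficient, consider a random horizon about which the players receive no advance news. Period $t$ is reached with probability $p_t$, where $p_1=1$ and $p_2>0$. Whenever $p_t>0$, let $q_t=p_{t+1}/p_t$, so that $1-q_t$ is the termination hazard. A discount factor $\delta\in(0,1)$ gives weights $\alpha^\delta_t\propto\delta^{t-1}p_t$. Raising $\delta$ always moves these weights up in the Quah–Strulovici order.

**Theorem 3.6.**

1. *$\mathcal E_t(G,\alpha^\delta)$ is increasing in $\delta$, for every $G$ and every $t$ with $p_t>0$, if and only if $q$ is increasing.*
2. *Suppose $q$ is decreasing and $q_1>q_2$. For every $\delta$ there is a game $G$ with at most three players and a payoff in $\mathcal E(G,\alpha^\delta)$ that lies outside $\mathcal E(G,\alpha^{\delta'})$ for all $\delta'>\delta$ sufficiently close to $\delta$.*

*Proof.* Let $\beta=\alpha^\delta$. Its hazards satisfy
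$$1/k_t=\sum_{j\ge0}\delta^jq_t\cdots q_{t+j-1},\tag{2}$$
where terms past the horizon are zero. If $q$ is increasing, the horizon is infinite and $k_t$ decreases in both $t$ and $\delta$. Corollary 3.5 gives monotonicity.

Next suppose $k_1<k_2$. Let $\alpha=\alpha^{\delta'}$, with $\delta'>\delta$ close enough that $h_2>k_1$. Put $n=\min\{3,N\}$, and suppose $\beta^n$ is a garbling of $\alpha$. Lemma 2.2 forces $S_1=1$ and $S_2=2$, and therefore
$$\alpha_2/\beta_2=\theta_2\le o_2(2)=\theta_1=\alpha_1/\beta_1.$$
This contradicts $\delta'>\delta$. By Lemma 3.2, $v^*$ belongs to $\mathcal E(G_n,\beta)$ but not to $\mathcal E(G_n,\alpha)$.

Under the hypothesis of part 2, formula (2) gives $k_1<k_2$ for every $\delta$, which proves that part. Finally, if $q_t>q_{t+1}$ for some $t$, formula (2) gives $k_t<k_{t+1}$ for small $\delta$. The same argument, started at date $t$, completes part 1. ∎

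Part 2 covers, for instance, a game whose length is one plus a Poisson variable.

Our next criterion compares periods at equal quantiles. Lay intervals of lengths $\alpha_1,\alpha_2,\dots$ end to end in $[0,1]$, and do the same for $\beta$. Alice's date $t$ and Bob's date $s$ are *matched* if their intervals overlap in positive length. Equivalently, $A_{t+1}<B_s$ and $B_{s+1}<A_t$.

**Theorem 3.7.**

1. *If $\beta$ is decreasing and $3\alpha_t\le\beta_s$ for all matched dates, then $\alpha\succeq\beta$.*
2. *The constant $3$ cannot be lowered, even if $\alpha$ is also decreasing.*
3. *If the two hazard sequences are both increasing or both decreasing, then $\alpha\succeq\beta$ implies $h_t\le k_s$ for all matched dates.*

For matched dates, $4h_t\le k_s$ implies $\alpha_t=A_{t+1}h_t/(1-h_t)\le\beta_s/3$. So for decreasing $\beta$ and hazards that move in the same direction, the necessary condition $h_t\le k_s$ is within a factor of four of a sufficient one.

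An exact criterion of this simplicity should not be expected for all sequences.

**Theorem 3.8.** *Deciding whether $\alpha\succeq\beta$ is NP-hard for finite discount sequences with rational entries written in binary.*

Two questions remain open. The reduction behind Theorem 3.8 uses nonmonotone weights, and we do not know the complexity for decreasing ones. Also, $G_n$ has $n$ players, and we do not characterize the relation obtained by fixing the number of players.

## 4. Convex Relationships

In a finite game, each period is devoted to one action profile. When the parties choose quantities or transfers, they can instead blend several arrangements within a period.

A *convex relationship* consists of a compact convex set $Z$ in a Euclidean space and finitely many parties. Party $i$ has a continuous concave payoff $u_i$ and a continuous convex reneging payoff $d_i\ge0$ on $Z$. A party who reneges on $z$ collects $d_i(z)$ in that period and zero afterward. A plan $(z_t)$ is *self-enforcing* under $\alpha$ if
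$$\sum_{r\ge t}\alpha_ru_i(z_r)\ge\alpha_td_i(z_t)\quad\text{for all }i\text{ and }t.$$
Its value to party $i$ is $\sum_t\alpha_tu_i(z_t)$.

Let $\phi$ be the piecewise linear function on $[0,1]$ through $(0,0)$ and the points $(B_s,\beta_s)$.

**Theorem 4.1.** *The following are equivalent.*

1. *In every convex relationship, for each self-enforcing plan under $\beta$ there is one under $\alpha$ with weakly higher value to every party.*
2. *$\alpha$ is a slowdown of $\beta$.*
3. *For every bounded prize stream $(x_t)_{t\in\mathbb N}$,*
$$\sum_t\alpha_tx_t\le\sup_{t_1<t_2<\cdots}\ \sum_s\beta_sx_{t_s}.$$

*They hold if $\alpha_t\le\phi(A_t)$ for all $t$. If $\beta_{s+1}/\beta_s$ is decreasing, this condition is also necessary.*

Statement 3 is a behavioral comparison of two individuals, in the spirit of Whitmeyer's. By the last assertion of the theorem, it orders infinite exponential sequences exactly by their discount factors. The condition $\alpha_t\le\phi(A_t)$ is a discrete form of the dispersive order (Shaked and Shanthikumar (2007)). For finite horizons, system (1) is a linear program of polynomial size, in contrast with Theorem 3.8.

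## References

Abreu, D., D. Pearce and E. Stacchetti (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

Barlo, M. and C. Ürgün (2011). Stochastic discounting in repeated games: Awaiting the almost inevitable. MPRA Paper 28537.

Benoît, J.-P. and E. Ok (2007). Delay aversion. *Theoretical Economics* 2.

Bernheim, B. D. and A. Dasgupta (1995). Repeated games with asymptotically finite horizons. *Journal of Economic Theory* 67.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.

Chade, H., P. Prokopovych and L. Smith (2008). Repeated games with present-biased preferences. *Journal of Economic Theory* 139.

Dal Bó, P. (2007). Tacit collusion under interest rate fluctuations. *RAND Journal of Economics* 38.

Ellison, G. (1994). Cooperation in the prisoner's dilemma with anonymous random matching. *Review of Economic Studies* 61.

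Horowitz, J. (1992). A test of intertemporal consistency. *Journal of Economic Behavior and Organization* 17; and Comparative impatience. *Economics Letters* 38.

Kandori, M. (1992). The use of information in repeated games with imperfect monitoring. *Review of Economic Studies* 59.

Mansfield, A. (1983). On the computational complexity of a merge recognition problem. *Discrete Applied Mathematics* 5.

Obara, I. and J. Park (2017). Repeated games with general discounting. *Journal of Economic Theory* 172.

Quah, J. and B. Strulovici (2013). Discounting, values, and decisions. *Journal of Political Economy* 121.

Renou, L. and X. Venel (2024). Comparing experiments in discounted problems. arXiv:2405.16458.

Shaked, M. and J. G. Shanthikumar (2007). *Stochastic Orders*. Springer.

Warmuth, M. and D. Haussler (1984). On the complexity of iterated shuffle. *Journal of Computer and System Sciences* 28.

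Whitmeyer, M. (2024). Comparative patience. arXiv:2407.02323.

Whitmeyer, M. and C. Williams (2024). Comparisons of sequential experiments for additively separable problems. arXiv:2405.13709.

Yamamoto, Y. (2010). The use of public randomization in discounted repeated games. *International Journal of Game Theory* 39.

## A. Omitted Proofs

### A.1. Lemma 2.3 Proof

Let the labels be a Markov chain with $S_1=1$. From $S_t=s$, it moves to $s+1$ with probability
$$\rho=\frac{h_t(1-k_s)}{k_s(1-h_t)}\in[0,1],$$
and otherwise stays. Let $\mu_s$ be the vector with entries $\beta_r\mathbf 1\{r\ge s\}/B_s$. Then $\mu_s=k_se_s+(1-k_s)\mu_{s+1}$, where the last term is absent if $s=N$. Since $(1-h_t)(1-\rho)=1-h_t/k_s$,
$$h_te_s+(1-h_t)\big[(1-\rho)\mu_s+\rho\mu_{s+1}\big]=\mu_s.$$
Thus $A_t\mu_{S_t}=\alpha_te_{S_t}+\mathbb E[A_{t+1}\mu_{S_{t+1}}\mid S_1,\dots,S_t]$. Iterating and using $A_r\to0$ gives
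$$R_t(s)=\frac{A_t}{B_{S_t}}\mathbf 1\{s\ge S_t\}.$$
This yields (G2), and at $t=1$ it yields (G1). ∎

### A.2. Lemma 2.5 Proof

Given a slowdown, take $F_t(s)=\mathbb P(\tau_s\ge t)$. Conversely, given $F$, let $U$ be uniform on $(0,1]$ and put $\tau_s=\max\{t:F_t(s)\ge U\}$. This is finite because $F_t(s)\le A_t/\beta_s\to0$. We have $\mathbb P(\tau_s\ge t)=F_t(s)$, so (1) gives both $\tau_{s+1}>\tau_s$ and the required weights.

Given a garbling, take $F_t(s)=\mathbb ER_t(s)$, and zero for $t>T$. Only the last condition in (1) needs checking. By Lemma 2.2(3),
$$F_{t+1}(s+1)-F_t(s)=\mathbb E\big[o_t(s+1)-\theta_t\mathbf 1\{S_t=s+1\}\big]\ge0.\qquad∎$$

### A.3. Theorem 3.3 Proof

$(1\Rightarrow2)$ This follows from Lemma 3.2.

$(2\Rightarrow3)$ If $N=1$, use the constant label. If $2\le N<\infty$, apply Lemma 3.2 with $n=N$.

Let $N=\infty$. For each $n$, Lemma 3.2 provides labels that garble $\alpha$ into $\beta^n$. By Lemma 2.2(4), their laws live on the compact space $\prod_{t\le T}\{1,\dots,t\}$, so a subsequence converges weakly. Condition (G2) says that for each $t$, $s$ and $(s_1,\dots,s_t)$,
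$$\mathbb E\Big[\mathbf 1\{S_1=s_1,\dots,S_t=s_t\}\sum_{r\ge t}\alpha_r\Big(\frac{\mathbf 1\{S_r=s+1\}}{\beta_{s+1}}-\frac{\mathbf 1\{S_r=s\}}{\beta_s}\Big)\Big]\ge0.$$
The $n$-th law satisfies this once $n>s+1$. The integrand is continuous because $\alpha$ is summable, so the limit law satisfies it too. The same argument gives (G1).

$(3\Rightarrow1)$ Fix $G$. For $h\in(0,1]$ and a set $W$ of payoff vectors, let $\Gamma(h,W)$ be the set of all mixed Nash equilibrium payoffs of the one-shot games
$$a\mapsto hu(a)+(1-h)\sum_y\pi(y\mid a)w(y),$$
as $w$ ranges over maps from signals to $W$. Payoff sets indexed by the date after a finite horizon are $\{0\}$. We use the factorization and self-generation results of Abreu, Pearce and Stacchetti, in the following dated form.

**Claim A.1.** *Each $\mathcal E_t(G,\alpha)$ is nonempty, convex and contained in $\operatorname{co}\Gamma(h_t,\mathcal E_{t+1}(G,\alpha))$. If uniformly bounded sets satisfy $W_t\subseteq\operatorname{co}\Gamma(h_t,W_{t+1})$ for all $t\le T$, then $W_1\subseteq\mathcal E(G,\alpha)$.*

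*Proof.* Repeating a stage equilibrium gives nonemptiness, and the public draw gives convexity. Conditional on the first draw, an equilibrium payoff lies in $\Gamma(h_t,\mathcal E_{t+1}(G,\alpha))$. The mean of a bounded random vector lies in the convex hull of its values, which gives the inclusion.

For the second assertion, suppose $v\in W_t$ has been promised. Use the draw to select among finitely many points of $\Gamma(h_t,W_{t+1})$ that average to $v$. Play the associated mixed profile, and promise $w(y)$ after signal $y$. Since promises are bounded and $A_r\to0$, they equal the actual continuation payoffs, and the one-shot deviation principle applies. ∎

Now take a garbling. Write $\mathcal E_s=\mathcal E_s(G,\beta)$. For finitely supported $o\ge0$, define the Minkowski sum $K(o)=\sum_so(s)B_s\mathcal E_s$. Let
$$W_t=\frac1{A_t}\operatorname{co}\bigcup K(o_t),$$
where the union is over the finitely many label histories of length $t$ that have positive probability. By Lemma 2.2(1), $W_1=\mathcal E(G,\beta)$ and every $W_t$ lies in the convex hull of the stage payoffs. By Claim A.1, it suffices to show that $z/A_t\in\operatorname{co}\Gamma(h_t,W_{t+1})$ for each such history and each $z\in K(o_t)$.

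Write $s=S_t$ and $\theta=\theta_t$. Since $\theta\le o_t(s)$, we can write
$$z=z'+\theta B_sv,\qquad z'\in K(o_t-\theta e_s),\quad v\in\mathcal E_s.$$
By Claim A.1 applied to $\beta$, the vector $v$ is a convex combination of points of $\Gamma(k_s,\mathcal E_{s+1})$. It is enough to treat each such point separately. So let $v$ be generated by a mixed profile $\sigma$ and continuations $w(y)\in\mathcal E_{s+1}$.

Put $\tilde w(y)=z'+\theta B_{s+1}w(y)$. For every action profile $a$,
$$\alpha_tu(a)+\sum_y\pi(y\mid a)\tilde w(y)=z'+\theta B_s\Big[k_su(a)+(1-k_s)\sum_y\pi(y\mid a)w(y)\Big].$$
The game on the left is a positive affine transformation of the game in brackets. Hence $\sigma$ is an equilibrium of it, with payoff $z$.

It remains to show that $\tilde w(y)\in A_{t+1}W_{t+1}$. Let $\bar o=o_t-\theta e_s+\theta e_{s+1}$. Since $\mathcal E_{s+1}$ is convex, $\tilde w(y)\in K(\bar o)$, say $\tilde w(y)=\sum_r\bar o(r)B_rv_r$ with $v_r\in\mathcal E_r$. By Lemma 2.2(2),
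$$\tilde w(y)=\mathbb E\Big[\sum_ro_{t+1}(r)B_rv_r\ \Big|\ S_1,\dots,S_t\Big].$$
This is a convex combination of points of the sets $K(o_{t+1})$, as required. If $t=T$, it is zero, again as required. ∎

### A.4. Theorem 3.7 Proof

**Part 1.** None of Alice's intervals contains a whole interval of Bob's. So each has at most one of his endpoints in its interior.

Suppose the boundary between Bob's dates $s$ and $s+1$ is interior to Alice's interval $b$. Let $\ell\in(0,\alpha_b)$ be the length of the part before the boundary. Let $c$ be the first date with $\alpha_{b+1}+\dots+\alpha_c\ge\ell$. It exists because $A_{b+1}\ge\beta_{s+1}-(\alpha_b-\ell)>\ell$. Call $\{b,\dots,c\}$ a *block*.

Each of the dates $b+1,\dots,c$ starts less than $\alpha_b\le\beta_{s+1}/3$ past the boundary. It is therefore matched with $s+1$, weighs at most $\beta_{s+1}/3$, and ends less than $2\beta_{s+1}/3$ past the boundary. A date that straddles the next boundary starts more than $2\beta_{s+1}/3$ past this one. Hence blocks are disjoint.

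Label the block as follows.

- Date $b$ receives $s+1$.
- Dates $b+1,\dots,c-1$ receive $s$.
- Date $c$ receives $s$ with probability $(\ell-\sum_{b<t<c}\alpha_t)/\alpha_c$, and otherwise $s+1$.

The lotteries in different blocks are independent. A date outside all blocks lies within one of Bob's intervals and receives that label. In each block, the expected weight of each label equals the length of the block's overlap with the corresponding interval of Bob's. This gives (G1).

For (G2), first let $t$ be outside all blocks, or first in its block. Then $R_t(r)$ is the fraction of Bob's interval $r$ lying after the start of Alice's interval $t$. This increases in $r$.

Next let $b<t\le c$. Then $R_t(r)=0$ for $r<s$ and $R_t(r)=1$ for $r>s+1$. The expected remaining weight with label $s$ is at most $\max\{\ell,\alpha_c\}\le\beta_{s+1}/3$. The expected remaining weight with label $s+1$ is at most $\beta_{s+1}$. It is at least the length of Bob's interval $s+1$ that lies after date $c$, which exceeds $\beta_{s+1}/3$. Since $\beta_{s+1}\le\beta_s$,
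$$R_t(s)\le\tfrac13<R_t(s+1)\le1.$$
So the labels form a garbling, and Theorem 3.3 applies.

**Part 2.** Fix $\varepsilon\in(0,1/2)$ and let $\gamma_j=0.1\cdot0.9^{j-1}$. Up to the common normalizing factor $7-\varepsilon$, take
$$\beta=(3+\varepsilon,\ 3-2\varepsilon,\ \gamma_1,\gamma_2,\dots),$$
$$\alpha=(1,1,1,1,1,\ 1-\varepsilon,\ \tfrac{\gamma_1}3,\tfrac{\gamma_1}3,\tfrac{\gamma_1}3,\ \tfrac{\gamma_2}3,\tfrac{\gamma_2}3,\tfrac{\gamma_2}3,\dots).$$
Both decrease, and $(3-2\varepsilon)\alpha_t\le\beta_s$ for all matched dates. Suppose there is a garbling.

For $t\le6$ we have $h_t>1/7$, while $k_s=1/10$ for $s\ge3$. By Lemma 2.2(3), the first six labels lie in $\{1,2\}$. These dates have total weight $\beta_1+\beta_2$, so by (G1) all later labels are at least $3$.

Condition (G2) rules out $S_6=1$, which would give $R_6(1)>0=R_6(2)$. It also rules out $S_5=1$, which would give
$$R_5(1)\ge\frac1{3+\varepsilon}>\frac{1-\varepsilon}{3-2\varepsilon}\ge R_5(2).$$

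Suppose $S_1=\dots=S_4=1$ has positive probability. On this history, Lemma 2.2(2) and nonnegativity give $o_4(s)=0$ for $s\ge3$. So $R_4$ is constant on $s\ge2$. The constant is $1$, because $\sum_{s\ge3}\beta_sR_4(s)=B_3$. But $R_4(2)\le(2-\varepsilon)/(3-2\varepsilon)<1$, a contradiction.

Thus label $1$ almost surely carries weight at most $3<\beta_1$, contradicting (G1). By Theorem 3.3, $\alpha\not\succeq\beta$.

**Part 3.** From $h_t\le k_{S_t}$ and (G1), for every number $\kappa$,
$$\sum_{r:\,h_r>\kappa}\alpha_r\le\sum_{r:\,k_r>\kappa}\beta_r.$$
Suppose $t$ and $s$ are matched and $h_t>k_s$. Take $\kappa=k_s$. With decreasing hazards, the display implies $1-A_{t+1}\le1-B_s$. With increasing hazards, it implies $A_t\le B_{s+1}$. Each contradicts matching. ∎

### A.5. Theorem 3.8 Proof

A word $w$ is a *shuffle* of $v^1,\dots,v^m$ if its positions can be partitioned into subsequences that spell $v^1,\dots,v^m$. Deciding this, with $m$ part of the input, is NP-complete (Mansfield (1983); Warmuth and Haussler (1984)). We may assume that each letter occurs as often in $w$ as in $v^1\cdots v^m$, since otherwise the answer is no.

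**Construction.** Take new, distinct markers $\#_1,\dots,\#_{m+1}$ and set
$$V=\#_1v^1\#_2v^2\cdots\#_mv^m\#_{m+1}.$$
For each $i$, write $V=P_iv^iQ_i$, where $P_i$ ends with $\#_i$ and $Q_i$ begins with $\#_{i+1}$. Set
$$W=P_m\cdots P_1\ w\ Q_m\cdots Q_1.$$
Every letter occurs $m$ times as often in $W$ as in $V$. The occurrences of $\#_i$ and $\#_{i+1}$ in $W$ alternate, beginning with $\#_i$.

Number the letters, markers included, by $c=1,2,\dots$. Bob has one date for each position of $V$, with weight $m(m+1)^c$ if its letter is $c$. Alice has one date for each position of $W$, with weight $(m+1)^c$. Each also has a final date of weight $1$. The totals agree, and we normalize. The construction takes polynomial time. By Theorem 3.3, it suffices to show that a garbling exists if and only if $w$ is a shuffle of the $v^i$.

$(\Leftarrow)$ If $w$ is such a shuffle, then $W$ is a shuffle of $m$ copies of $V$. Label each position of $W$ by its position in its copy, and give Alice's last date the label $N$. Then (G1) holds. For $s<N$, $R_t(s)$ is the fraction of copies whose $s$-th letter occurs at or after $t$, and $R_t(N)=1$. This gives (G2).

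$(\Rightarrow)$ Take a garbling. We proceed in three steps.

*Step 1: labels preserve letters.* Since $h_T=1$, Lemma 2.2(3) gives $S_T=N$. By (G1), no other date has label $N$. Thus $R_t(N)=1$, and so $\theta_t\le1$, for every $t$.

A date with letter $c$ therefore cannot have a label with a smaller letter, since that would give $\theta_t\ge(m+1)/m$. Alice's dates with letters at least $c$ have the same total weight as Bob's. By (G1) they exhaust those labels. This holds for every $c$, so labels preserve letters, and $\theta_t=1/m$ for $t<T$.

*Step 2: the vectors $mo_t$ are integral.* Let $g_i$ be Bob's date with letter $\#_i$. Partition his dates into $\{1\}$, $\{N\}$ and the zones $Z_i=\{g_i+1,\dots,g_{i+1}\}$ for $1\le i\le m$.

By Step 1, $mR_t(g_i)$ is the number of occurrences of $\#_i$ in $W$ at or after $t$. So the total of $mo_t$ on each cell of the partition is nonrandom. On each zone it is $0$ or $1$, because the markers alternate.

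Suppose $mo_t$ is integral, as it is for $t=1$. By Lemma 2.2(2), the conditional mean of $mo_{t+1}$ is the nonnegative integral vector $mo_t-e_{S_t}+e_{S_t+1}$. In each cell, this vector is supported on at most one date. By nonnegativity, $mo_{t+1}$ vanishes at the other dates of the cell. Since the cell totals are nonrandom,
$$mo_{t+1}=mo_t-e_{S_t}+e_{S_t+1}\quad\text{almost surely.}$$

*Step 3: reading off a shuffle.* Fix a label path of positive probability. By Step 2, it describes $m$ tokens that start at Bob's first date. Each position of $W$ advances one token from a date bearing the same letter. A token enters $Z_i$ at each $\#_i$ and leaves at the next $\#_{i+1}$. In between it is alone in the zone, and its moves spell $v^i$.

Every nonmarker position of $W$ outside $w$ lies in a factor $\#_iv^i\#_{i+1}$ of some $P_j$ or $Q_j$. The token crossing $Z_i$ during that factor needs all of these positions. Hence the token that enters $Z_i$ at the end of $P_i$ and leaves at the start of $Q_i$ spells $v^i$ using only positions of $w$. These $m$ subsequences are disjoint, and their lengths add up to that of $w$. So $w$ is a shuffle of the $v^i$. ∎

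### A.6. Theorem 4.1 Proof

We begin with a compactness fact.

**Claim A.2.** *Let $\alpha^n\to\alpha$ in $\ell^1$ and $m_n\to N$, with $m_n\le N$. Suppose that for each $n$ there are strictly increasing random dates $(\tau^n_s)_{s\le m_n}$ with $\sum_{s\le m_n}\beta_s\mathbb P(\tau^n_s=t)\le\alpha^n_t$ for all $t$. Then $\alpha$ is a slowdown of $\beta$.*

*Proof.* For each $s$, the bound $\beta_s\mathbb P(\tau^n_s\ge t)\le\sum_{r\ge t}\alpha^n_r$ gives tightness. Along a diagonal subsequence, the finite-dimensional laws converge to those of a strictly increasing sequence $(\tau_s)_{s\le N}$. Fatou's lemma gives $\sum_s\beta_s\mathbb P(\tau_s=t)\le\alpha_t$. Both sides sum to one over $t$, so they are equal. ∎

For a slowdown, let $L_t=\min\{s:\tau_s\ge t\}$, with $L_t=N+1$ if there is no such $s$. Note that $\tau_s=t$ implies $L_t=s$.

$(2\Rightarrow1)$ Let $(z_s)$ be self-enforcing under $\beta$. For $t\le T$, define the convex combination
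$$z'_t=\frac1{\alpha_t}\sum_s\beta_s\mathbb P(\tau_s=t)\,z_s.$$
Fix $i$ and let $U_s=\sum_{r\ge s}\beta_ru_i(z_r)$, with $U_{N+1}=0$. Then $U_s\ge\beta_sd_i(z_s)\ge0$ for $s\le N$. Concavity of $u_i$ and convexity of $d_i$ give
$$\sum_{r\ge t}\alpha_ru_i(z'_r)\ \ge\ \mathbb EU_{L_t}\ \ge\ \sum_s\mathbb P(\tau_s=t)\beta_sd_i(z_s)\ \ge\ \alpha_td_i(z'_t).$$
So $z'$ is self-enforcing. At $t=1$, the first inequality shows that its value is at least $U_1$.

$(1\Rightarrow2)$ Fix an integer $n\le N$. Let $Z$ be the probability simplex on $\{1,\dots,n\}$. Party $0$ has $u_0(z)=z(1)/\beta^n_1$ and $d_0=0$. For $1\le i<n$, let
$$u_i(z)=\frac{z(i+1)}{\beta^n_{i+1}}-\frac{z(i)}{\beta^n_i},\qquad d_i(z)=\frac{z(i+1)}{\beta^n_{i+1}}.$$
Under $\beta$, the plan $z_s=e_{\min\{s,n\}}$ is self-enforcing, with values $(1,0,\dots,0)$.

Take a self-enforcing plan $z'$ under $\alpha$ with weakly higher values, and put $F_t(s)=\sum_{r\ge t}\alpha_rz'_r(s)/\beta^n_s$. Party $i$'s constraint reads $F_{t+1}(i+1)\ge F_t(i)$. The comparison of values gives $1\le F_1(1)\le\dots\le F_1(n)$. Since $\sum_s\beta^n_sF_t(s)=A_t$ and $A_1=1$, all the $F_1(s)$ equal one. By Lemma 2.5, $\alpha$ is a slowdown of $\beta^n$.

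If $N<\infty$, take $n=N$. Otherwise apply Claim A.2 with $\alpha^n=\alpha$ and $m_n=n-1$.

$(2\Leftrightarrow3)$ A slowdown satisfies $\sum_t\alpha_tx_t=\mathbb E\sum_s\beta_sx_{\tau_s}$, which gives statement 3. Conversely, the sequences $\sum_s\beta_s\mathbb P(\tau_s=\cdot)$, over all strictly increasing random $\tau$, form a convex subset of $\ell^1$. If $\alpha$ is not a slowdown, Claim A.2 puts it outside the closure of this set. A bounded sequence $x$ then strictly separates $\alpha$ from the set, and statement 3 fails.

*The explicit condition.* Suppose $\alpha_t\le\phi(A_t)$ for all $t$. Put
$$F_t(s)=\min\{1,(A_t-B_{s+1})^+/\beta_s\}.$$
Only the last condition in (1) needs checking. For $t\le T$, write $A_t=B_{j+1}+\lambda\beta_j$ with $\lambda\in(0,1]$. Then $F_t$ equals $0$ below $j$, $\lambda$ at $j$, and $1$ above $j$. If $j=N$, there is nothing to check. Otherwise,
$$A_{t+1}\ge A_t-\phi(A_t)=B_{j+2}+\lambda\beta_{j+1}.$$
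So $F_{t+1}$ is at least $\lambda$ at $j+1$ and equals $1$ above $j+1$. Lemma 2.5 gives a slowdown.

Conversely, $\phi$ has slope $1-\beta_{s+1}/\beta_s$ on $[B_{s+1},B_s]$. It is therefore concave when $\beta_{s+1}/\beta_s$ is decreasing. For any slowdown, $A_t=\mathbb EB_{L_t}$, and Jensen's inequality gives
$$\alpha_t\le\mathbb E\beta_{L_t}=\mathbb E\phi(B_{L_t})\le\phi(A_t).\qquad∎$$
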